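# Density Ratio Estimation under Arbitrary Double Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when, and how accurately, a log-linear density ratio can be estimated if both the reference and target datasets contain arbitrary outliers. The two densities are unknown, the ratio may be unbounded, and no weight function that locates the outliers is given. For continuously distributed features, the breakdown frontier is exactly the ROC curve of the two clean distributions. We construct a confidence set that reaches this frontier, and an estimator with finite-sample upper and lower bounds at every pair of distributions. For log-concave distributions with overlap $\Omega$ and linear features, a contamination ratio $\varepsilon$ costs an error of order $\varepsilon$ in one dataset, but of order $\varepsilon/\Omega$ in both. The second error can be exponentially larger. In this setting, a polynomial-time method that computes its own weight functions works up to a dimension-free constant factor of the frontier.

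## 1. Introduction

Density ratio estimation (DRE) compares a reference density $p$ with a target density $q$ by modeling only $r=p/q$ (Qin, 1998; Sugiyama et al., 2012). It underlies methods for change detection, covariate shift adaptation, and differential network analysis. Its attraction is that $p$ and $q$ may be too complicated to estimate separately.

DRE has two well-known weaknesses. It is sensitive to outliers, and it is unstable when $p$ and $q$ overlap little (Yamada et al., 2013; Rhodes et al., 2020). The two are usually treated as separate problems.

Trimmed DRE (Liu et al., 2017) handles certain outliers in the reference dataset. Nagumo & Fujisawa (2024) pointed out that applications require robustness in both datasets. Their Weighted DRE and γ-DRE have small bias under heavy contamination, provided that a user-supplied weight function nearly vanishes on the outliers. Nagumo & Fujisawa (2025) added finite-sample guarantees, which also cover sufficiently small contamination ratios.

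These results give sufficient conditions, with constants that depend on the weight function and on a compact parameter set. They do not say how much double contamination can be tolerated when the outliers may lie anywhere. Nor do they say whether double contamination is really harder than single contamination. We answer both questions.

- **Exact limit.** At all contamination ratios, one confidence set excludes every parameter that can be excluded, up to an $O(\sqrt{d/n})$ change in those ratios (Theorem 3.1). The remaining parameters form a bounded set exactly when the two contamination odds lie below the ROC curve (Theorem 3.2). The breakdown point is therefore $1/2$ under single contamination, but of order $\Omega=\int\min(p,q)$ under double contamination.
- **Optimal error.** One explicit discrepancy describes the attainable accuracy for any two sample sizes and any two contamination ratios, without boundedness or moment conditions (Theorem 3.4). For log-concave distributions and linear features, the error is $\varepsilon/\Omega+\sqrt{d/(n\Omega)}$, up to constants and a logarithm in the second term (Corollary 3.5).
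- **Computation.** For linear features and any unknown log-concave target, a polynomial-time method has contamination error $O_k((\varepsilon/\Omega)^{1-1/k})$ for each fixed even $k\ge4$ (Theorem 3.8).

Section 2 describes the model. Section 3 gives the three methods and their guarantees, and Section 4 evaluates the frontier in Gaussian examples. Proofs are in the appendices.

## 2. Density Ratio Estimation

We write $Pf=\int f\,dP$ and $\|z\|_S=(z^TSz)^{1/2}$. Lower-case letters denote densities, and $\mathrm{TV}(P,P')=\int(p-p')_+$. The letters $c$ and $K$ denote positive absolute constants that may change between lines. A subscript $k$ allows dependence on $k$.

### 2.1. Density Ratio Function

For a measurable feature map $h:\mathcal X\to\mathbb R^d$, the density ratio function is

$$r_{\theta,C}(x)=C\exp(\theta^Th(x)),\qquad \theta\in\mathbb R^d,\ C>0.$$

Two probability measures $(P,Q)$ form a *model pair with parameter $\theta$* if $dP=r_{\theta,C}\,dQ$ for some $C$. The distribution $Q$ is otherwise unrestricted. The true pair is $(P^*,Q^*)$, with parameter $\theta^*$ and ratio $r^*$.

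### 2.2. Contamination

We observe independent i.i.d. datasets of sizes $n_p$ and $n_q$ from

$$P^\dagger=(1-\varepsilon_p)P^*+\varepsilon_p\delta_p,\qquad Q^\dagger=(1-\varepsilon_q)Q^*+\varepsilon_q\delta_q. \tag{1}$$

Their empirical measures are $\hat P$ and $\hat Q$. The outlier distributions $\delta_p,\delta_q$ are arbitrary. The numbers $\varepsilon_p,\varepsilon_q\in[0,1)$ are known and need only be upper bounds on the actual contamination ratios. The *contamination odds* are $\eta_p=\varepsilon_p/(1-\varepsilon_p)$ and $\eta_q=\varepsilon_q/(1-\varepsilon_q)$. We fix a failure probability $\zeta\in(0,1/2)$.

Two distributions $P,P'$ have a common $\varepsilon$-contamination if and only if $(1-\varepsilon)\int\max(p,p')\le1$, that is,

$$\mathrm{TV}(P,P')\le\varepsilon/(1-\varepsilon). \tag{2}$$

This standard fact (see Chen et al., 2018) leads to the *ambiguity set*

$$\mathcal A(u,v)=\{\theta:\text{some model pair with parameter }\theta\text{ has }\mathrm{TV}(P,P^*)\le u,\ \mathrm{TV}(Q,Q^*)\le v\}.$$

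### 2.3. Overlap

We express the ROC curve through the two error probabilities of a test:

$$T(u)=\min\{Q^*\phi:\ 0\le\phi\le1,\ P^*(1-\phi)\le u\}.$$

For $\alpha,\beta>0$, define the weighted overlap, the overlap distribution, and its feature covariance by

$$\omega=\int\min\Big(\frac{p^*}{\alpha},\frac{q^*}{\beta}\Big),\qquad \nu=\frac1\omega\min\Big(\frac{p^*}{\alpha},\frac{q^*}{\beta}\Big),\qquad \Sigma=\mathrm{Cov}_\nu(h). \tag{3}$$

When $\alpha=\beta=\varepsilon$, we have $\omega=\Omega/\varepsilon$, where $\Omega=1-\mathrm{TV}(P^*,Q^*)$. Minimizing over tests pointwise gives

$$\omega=\min_{0\le u\le1}\{u/\alpha+T(u)/\beta\}. \tag{4}$$

## 3. Robust Density Ratio Estimation

We propose three methods. Half-space DRE attains the exact frontier, Tournament DRE attains the finite-sample error, and Localized DRE runs in polynomial time.

### 3.1. Half-space DRE

#### 3.1.1. Formulation

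Let $\mathcal S$ consist of all Boolean combinations of three sets of the form $\{x:\vartheta_0+\vartheta^Th(x)>0\}$. Put $\tau_p=K\sqrt{(d+\log(1/\zeta))/n_p}$ with $K$ sufficiently large, and define $\tau_q$ likewise.

*Half-space DRE* returns the set $\hat{\mathcal C}$ of all $\theta$ for which some model pair with parameter $\theta$ satisfies

$$(1-\varepsilon_p)P(S)\le\hat P(S)+\tau_p,\qquad(1-\varepsilon_q)Q(S)\le\hat Q(S)+\tau_q\qquad(S\in\mathcal S). \tag{5}$$

Any element of $\hat{\mathcal C}$ can serve as a point estimate.

#### 3.1.2. Exact Breakdown Frontier

The ambiguity set involves total variation distances to unknown distributions, which cannot be estimated uniformly. Nevertheless, the sets in $\mathcal S$ lose no information about $\theta$, not even a constant factor.

**Theorem 3.1.** *(i) For every true pair and all outlier distributions, with probability at least $1-\zeta$,*

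$$\theta^*\in\hat{\mathcal C}\subset\mathcal A\Big(\eta_p+\frac{3\tau_p}{1-\varepsilon_p},\ \eta_q+\frac{3\tau_q}{1-\varepsilon_q}\Big).$$

*(ii) Consider any confidence set with coverage $1-\zeta$ throughout model (1). For each $\theta\in\mathcal A(\eta_p,\eta_q)$, there is a contamination of $(P^*,Q^*)$ under which this set contains $\theta$ with probability at least $1-\zeta$.*

The next theorem decides when the ambiguity set is bounded. Call $(u,v)\in[0,1)^2$ *separable* if some $\ell=\vartheta_0+\vartheta^Th$ with $\vartheta\ne0$ satisfies $P^*(\ell<0)\le u$ and $Q^*(\ell>0)\le v$.

**Theorem 3.2.** *If $(u,v)$ is separable, then $\mathcal A(u,v)$ is unbounded. Otherwise, $\mathcal A(u+y,v+y)$ is bounded for some $y>0$. If every affine hyperplane has probability zero under the $Q^*$-law of $h$, then*

$$(u,v)\text{ is separable}\iff v\ge T(u).$$

The proofs are given in Appendix A. Suppose that hyperplanes have probability zero and $\varepsilon_p,\varepsilon_q<1/2$. If $\eta_q<T(\eta_p)$, then for large datasets $\hat{\mathcal C}$ lies, with probability at least $1-\zeta$, in a bounded set that does not depend on the outliers. If $\eta_q\ge T(\eta_p)$, outliers can force every valid confidence set to be arbitrarily large at any sample size.

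Since $P^*$ and $Q^*$ are mutually absolutely continuous, $T(0)=1$ and $T(u)>0$ for $u<1$. The breakdown point with one clean dataset is thus always $1/2$. With equal contamination ratios, it is

$$\varepsilon^*=\frac{\eta^*}{1+\eta^*},\qquad\text{where }T(\eta^*)=\eta^*. \tag{6}$$

By (4), $\Omega/2\le\eta^*\le\Omega$. Also $\varepsilon^*\le1/3$, with equality when $P^*=Q^*$.

These results extend to the heavy contamination studied by Nagumo & Fujisawa (2024). Given a weight $0<w\le1$, keep each observation with probability $w(x)$. The retained data follow (1) with the same $\theta^*$ and with odds $\eta_p\,\delta_pw/P^*w$ and $\eta_q\,\delta_qw/Q^*w$. It suffices that known bounds on these two numbers lie below the ROC curve of the weighted pair. No weighted moments of the outliers are needed.

The sets $\hat{\mathcal C}$ increase with $(\varepsilon_p,\varepsilon_q)$. Along a finite increasing sequence of candidate ratios, the first nonempty set therefore satisfies the upper inclusion of Theorem 3.1 at the first valid candidate. Such adaptation fails for incomparable candidates.

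**Proposition 3.3.** *Let $0<\varepsilon\le1/10$ and $\theta_1,\theta_2>0$. There are two model pairs on $\mathbb R$, with $h(x)=x$ and parameters $\theta_1,\theta_2$, that produce identical data distributions under contamination ratios $(\varepsilon,0)$ and $(0,\varepsilon)$, respectively. For either pair with its ratios known, $\hat{\mathcal C}$ has diameter at most $K\varepsilon$ with probability at least $1-\zeta$ for all large sample sizes.*

Knowing that one dataset is clean is therefore not enough. One must also know which one it is.

### 3.2. Tournament DRE

The slack $\tau_p$ is wasteful when the overlap is small, because the informative events are then rare. We next use tests that account for their own variance.

#### 3.2.1. Formulation

Put $\kappa_p=\{d\log(en_p)+\log(1/\zeta)\}/n_p$, and define $\kappa_q$ likewise. For positive numbers $r\ne r'$, let $m=\min(r,r')$, $M=\max(r,r')$, and

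$$t=1-m/M,\qquad a=\varepsilon_p+\kappa_p/t,\qquad b=\varepsilon_q+\kappa_q/t.$$

Let $s$ be the point nearest to $a/b$ in the nonempty interval $[m(1+t/2),\,M(1-t/2)]$. Define

$$\phi(r,r')=\frac{\operatorname{sign}(r'-r)}{a+bs},\qquad \psi(r,r')=s\,\phi(r,r'),$$

with both equal to zero when $r=r'$. For two density ratio functions, apply these formulas pointwise and set

$$U(r,r')=\hat P\phi(r,r')-\hat Q\psi(r,r').$$

*Tournament DRE* returns any $\hat r=r_{\hat\theta,\hat C}$ that minimizes $\sup_{r'}U(r,r')$ to within $1$. Both $r$ and $r'$ range over the density ratio functions.

#### 3.2.2. Optimal Error

The relevant discrepancy is

$$D(r)=\int\frac{(p^*-rq^*)^2}{(\varepsilon_p+\varepsilon_qr)\,|p^*-rq^*|+(\kappa_p+\kappa_qr)\max(p^*,rq^*)}. \tag{7}$$

Let $D_0$ be the same expression with $\kappa_p=1/n_p$ and $\kappa_q=1/n_q$.

**Theorem 3.4.** *The following hold for every true pair.*

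*(i) For all outlier distributions, $D(\hat r)\le K$ with probability at least $1-\zeta$.*

*(ii) Suppose that $D_0(r_{\theta,C})\le1/128$. Then some model pair with parameter $\theta$ and the true pair have contaminations whose joint data distributions are within total variation distance $1/2$.*

The proof is given in Appendix B. The two parts match up to absolute constants and the usual factor $d\log n+\log(1/\zeta)$ in the sample sizes. For infinite samples, (7) becomes

$$\int\frac{|p^*-rq^*|}{\varepsilon_p+\varepsilon_qr}.$$

At each point, a wrong ratio can be explained by altering either density, and the cheaper alteration determines the integrand. For gross errors, $\kappa_p$ and $\kappa_q$ act as additional contamination. The "stable" and "robust" estimation problems distinguished by Nagumo & Fujisawa (2024, Appendix F) are thus governed by one quantity.

**Corollary 3.5.** *Let $p^*,q^*$ be log-concave densities, and let $h$ be a polynomial map of degree at most $k$. Fix $\alpha,\beta,\lambda>0$, and define $\omega,\Sigma$ by (3).*

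*(i) Suppose that $\varepsilon_p\le\alpha$, $\varepsilon_q\le\beta$, $\kappa_p\le\lambda\alpha$, and $\kappa_q\le\lambda\beta$. If $1/\omega+\sqrt{\lambda/\omega}\le c$, then with probability at least $1-\zeta$,*

$$\|\hat\theta-\theta^*\|_\Sigma\le K_k\big(1/\omega+\sqrt{\lambda/\omega}\big).$$

*(ii) Let $h(x)=x$. Then $\mathcal A(\alpha,\beta)$ contains every $\theta$ with $\|\theta-\theta^*\|_\Sigma\le c\min(1,1/\omega)$. If also $n_p\alpha\le d/\lambda$ and $n_q\beta\le d/\lambda$, every estimator has $\Sigma$-norm error at least $c\min(1,\sqrt{\lambda/\omega})$, with probability at least $1/4$, at some uncontaminated model pair.*

The pairs used in (ii) are local perturbations of $(P^*,Q^*)$ and need not be log-concave. For equal sample sizes and equal contamination ratios, part (i) reads

$$\|\hat\theta-\theta^*\|_\Sigma\le K_k\left(\frac{\varepsilon}{\Omega}+\sqrt{\frac{d\log(en)+\log(1/\zeta)}{n\Omega}}\right).$$

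With a clean target and large samples, we may instead take $\alpha=\varepsilon$ and $\beta\to0$. Then $1/\omega\to\varepsilon$, whatever the overlap.

### 3.3. Localized DRE

The preceding methods are not computationally efficient. We now take $h(x)=x\in\mathbb R^d$ and obtain an efficient method by computing weight functions from the data.

#### 3.3.1. Formulation

The method uses the following known subroutine.

**Fact 3.6.** *For every even $k\ge4$, there are $\Gamma=\Gamma(k)\ge1$ and a polynomial-time algorithm with the following guarantee. Let $0<\xi\le1/\Gamma$, and let $\pi$ be a log-concave density with mean $m$ and covariance $S$. From $\mathrm{poly}_k(d,1/\xi)\log(1/\zeta)$ draws from a $\xi$-contamination of $\pi$, the algorithm returns $\hat m,\hat S$ such that, with probability at least $1-\zeta$,*

$$\|\hat m-m\|_{S^{-1}}\le\Gamma\xi^{1-1/k},\qquad S/\Gamma\preceq\hat S\preceq\Gamma S.$$

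This is Theorem 1.2 of Kothari & Steurer (2017), with confidence amplified by independent repetition. Its moment certificate hypothesis holds for all log-concave densities, with dimension-free constants, by Theorem 1.3 of Storozhenko (2026).

*Localized DRE* takes inputs $\alpha,\beta,\omega_0,R$, and sets $\xi=20/\omega_0$ and $\rho=\Gamma\xi^{1-1/k}$. It runs the ellipsoid method, starting from the ball of radius $2R$ about the origin. At the current center $\theta$, it performs four steps.

1. Put $f(x)=\theta^Tx+\theta_0$, $w_+=\min(1,e^{-f})$, and $w_-=\min(1,e^{f})$. On a fresh batch from each dataset, solve $\hat Pw_+/\alpha=\hat Qw_-/\beta$ for $\theta_0$.
2. On further fresh batches, keep each reference point with probability $w_+$ and each target point with probability $w_-$.
3. Apply Fact 3.6 to the two retained samples to obtain $\hat m_\pm,\hat S_\pm$. Put $z=\hat m_--\hat m_+$.
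4. If $\|z\|_{\hat S_+^{-1}}\le19\sqrt\Gamma\rho$, return $\theta$. Otherwise, cut the ellipsoid with $\{\theta':z^T(\theta'-\theta)\le0\}$.

Weighted DRE gives both datasets the same weight, which preserves the ratio. Here the two weights cancel the current estimate, so the ratio of the weighted densities is the current error. Both weights are at most one, so they never amplify outliers. At every point one of them equals one, so they never discard the overlap.

#### 3.3.2. Robustness in Polynomial Time

**Assumption 3.7.** The density $q^*$ is log-concave. The positive inputs satisfy $\alpha\ge\varepsilon_p$, $\beta\ge\varepsilon_q$, and $\omega_0\le\omega$. Moreover, $R\ge2$ bounds $\|\theta^*\|$, $(P^*\|x\|^2)^{1/2}$, and $(Q^*\|x\|^2)^{1/2}$.

**Theorem 3.8.** *Fix an even $k\ge4$. Under Assumption 3.7 with $\omega_0\ge K_k$, there is $N=\mathrm{poly}_k(d,\omega_0,\log(R/(\alpha\beta)))$ such that Localized DRE uses at most $N/\alpha$ reference points and $N/\beta$ target points. It runs in time polynomial in these numbers and, with probability at least $0.99$, returns $\hat\theta$ with*

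$$\|\hat\theta-\theta^*\|_\Sigma\le K_k\,\omega_0^{-(1-1/k)}.$$

The proof is given in Appendix C. Running time is counted in real arithmetic, and $R$ enters only logarithmically.

By (4), $\omega\ge K_k$ whenever $(K_k\alpha,K_k\beta)$ lies below the ROC curve. The alternatives constructed for Theorem 3.2 remain log-concave in this setting, so knowledge of log-concavity does not move the frontier. The method therefore reaches the frontier up to a factor independent of $d$, $q^*$, and $\theta^*$.

### 3.4. Related Works

Overlap is classical in logistic regression. It determines whether the maximum likelihood estimator exists (Albert & Anderson, 1984). Christmann & Rousseeuw (2001) measure it by the number of points whose removal makes the classes separable, and Müller & Neykov (2003) relate it to finite-sample breakdown of trimmed estimators. Theorem 3.2 rests on the same geometry. Together with Theorem 3.1, it gives an attained limit for all procedures and two separate contamination ratios.

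For clean data, the role of overlap in the variance goes back at least to Bennett (1976). Liu et al. (2026) give recent guarantees for unbounded ratios without contamination. Our contribution concerns contamination and its interaction with sampling error.

The closest finite-sample robust result is that of Baraud & Chen (2020). It bounds the squared conditional Hellinger error in logistic regression by order $\varepsilon+d\log(n)/n$, for any design. In the setting of Corollary 3.5, a bound of that form yields $\sqrt{\varepsilon/\Omega}$ rather than $\varepsilon/\Omega$, and it does not distinguish single from double contamination. Tournament DRE borrows its min-max form from ρ-estimation (Baraud et al., 2017) but uses different tests. Half-space DRE follows the minimum distance principle (Yatracos, 1985; Donoho & Liu, 1988). Bousquet et al. (2019) used a related duality argument for hypothesis selection.

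Localized DRE combines localization (Awasthi et al., 2017), the capped weights of MadaBoost (Domingo & Watanabe, 2000), and robust gradient estimation (Prasad et al., 2020). Its analysis uses the self-concordance of log-concave exponential families (Bubeck & Eldan, 2015). Results on learning half-spaces under log-concave designs, including Zheng (2026), control classification error, which does not determine the magnitude of $\theta$.

## 4. Examples

The values below are evaluations of formulas, not simulation results. They concern procedures that leave $Q^*$ unrestricted. A procedure that assumes normality can estimate the two distributions separately.

### 4.1. Difference between Mean Vectors

Let $P^*=N(\theta^*,I)$, $Q^*=N(0,I)$, and $h(x)=x$. With $\Phi$ the standard normal distribution function, the frontier is

$$\Phi^{-1}(\eta_p)+\Phi^{-1}(\eta_q)=-\|\theta^*\|.$$

*Table 1.* Breakdown points for a Gaussian mean shift in any dimension.

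| $\lVert\theta^*\rVert$ | 0 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Single contamination | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Double contamination | 0.333 | 0.137 | 0.0222 | 0.00135 | 0.0000317 |

### 4.2. Difference between Precision Matrices

Consider centered bivariate normal distributions whose precision matrices have unit diagonal. Let the off-diagonal entry be $-\varrho$ for $P^*$ and $\varrho$ for $Q^*$, with $0<\varrho<1$, and let $h$ list the distinct quadratic monomials. Then $r^*=\exp(2\varrho x_1x_2)$, and symmetry gives

$$\eta^*=P^*(x_1x_2<0)=\arccos(\varrho)/\pi.$$

At $\varrho=0.8$, (6) gives $\varepsilon^*=0.170$. Nagumo & Fujisawa (2024) use this pair with 20% double contamination, which is beyond the frontier. A guarantee at that level needs side information, such as their weight function provides.

For $j$ independent copies, corresponding to $j$ changed edges,

$$\varepsilon^*\le\eta^*=\Omega/2\le\tfrac12\int\sqrt{p^*q^*}=\tfrac12(1-\varrho^2)^{j/2}.$$

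With ten changed edges and $\varrho=0.8$, the breakdown point is below 0.31%. It remains 50% if one specified dataset is clean.

## 5. Conclusions

Under arbitrary double contamination, the robustness of DRE is determined by the overlap of the clean distributions. The ROC curve is the exact frontier, and the discrepancy (7) gives the attainable error below it.

Our polynomial-time guarantee is limited to linear features with log-concave distributions, and it loses an arbitrarily small amount in the exponent. An efficient method of comparable strength for quadratic features remains open.

## References

Albert, A. and Anderson, J. A. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1984.

Awasthi, P., Balcan, M. F., and Long, P. M. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63, 2017.

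Baraud, Y. and Chen, J. Robust estimation of a regression function in exponential families. arXiv:2011.01657, 2020.

Baraud, Y., Birgé, L., and Sart, M. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

Bennett, C. H. Efficient estimation of free energy differences from Monte Carlo data. *Journal of Computational Physics*, 22, 1976.

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. In *COLT*, 2019.

Bubeck, S. and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*, 2015.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46, 2018.

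Christmann, A. and Rousseeuw, P. J. Measuring overlap in binary regression. *Computational Statistics & Data Analysis*, 37, 2001.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Domingo, C. and Watanabe, O. MadaBoost: a modification of AdaBoost. In *COLT*, 2000.

Donoho, D. L. and Liu, R. C. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16, 1988.

Kothari, P. K. and Steurer, D. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

Liu, R.-R., Fan, J., Shi, L., and Guo, Z.-C. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.

Liu, S., Takeda, A., Suzuki, T., and Fukumizu, K. Trimmed density ratio estimation. In *NeurIPS*, 2017.

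Müller, C. H. and Neykov, N. Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models. *Journal of Statistical Planning and Inference*, 116, 2003.

Nagumo, R. and Fujisawa, H. Density ratio estimation with doubly strong robustness. In *ICML*, 2024.

Nagumo, R. and Fujisawa, H. Robust and sparse estimation of unbounded density ratio under heavy contamination. arXiv:2512.09266, 2025.

Prasad, A., Suggala, A. S., Balakrishnan, S., and Ravikumar, P. Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society B*, 82, 2020.

Qin, J. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 85, 1998.

Rhodes, B., Xu, K., and Gutmann, M. U. Telescoping density-ratio estimation. In *NeurIPS*, 2020.

Storozhenko, A. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

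Sugiyama, M., Suzuki, T., and Kanamori, T. *Density Ratio Estimation in Machine Learning*. Cambridge University Press, 2012.

Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H., and Sugiyama, M. Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, 25, 2013.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

Zheng, Z. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

## A. Proofs for Half-space DRE

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Let $(P,Q)$ be a model pair with parameter $\theta$ and ratio $r$. Suppose that $P(S)\le P^*(S)+u$ and $Q(S)\le Q^*(S)+v$ for all $S\in\mathcal S$. Then $\theta\in\mathcal A(u+y,v+y)$ for every $y>0$.*

*Proof.* Take densities with respect to $Q+Q^*$. Let $\mathcal K\subset\mathbb R^4$ consist of the vectors $(\int rg,\int g,y_1,y_2)$ with

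$$g\ge0,\qquad \int(1+r)g<\infty,\qquad y_1\ge\int(rg-p^*)_+,\qquad y_2\ge\int(g-q^*)_+.$$

This set is convex. It suffices to show that its closure contains $(1,1,u,v)$. Indeed, normalizing $rg$ and $g$ gives a model pair with parameter $\theta$, and normalizing a function of mass $Z$ changes it by $|1-Z|$ in $L^1$.

Suppose that the closure does not contain this point. Strict separation gives real numbers $\lambda_1,\lambda_2,a,b$ and $\gamma>0$ such that all admissible $g$ satisfy

$$\int G(g)\ge au+bv-\lambda_1-\lambda_2+\gamma, \tag{8}$$

where

$$G(g)=a(rg-p^*)_++b(g-q^*)_+-Lg,\qquad L=\lambda_1r+\lambda_2.$$

We have $a,b\ge0$, since $y_1,y_2$ can be arbitrarily large. Also $L\le ar+b$ almost everywhere. Otherwise, large multiples of the indicator of a set on which $r$ is bounded and $L>ar+b$ would violate (8).

Let $H=\{r>r^*\}$, and write $[y]_0^a=\min(a,y_+)$. Define

$$(\phi,\psi)=\begin{cases}\big([L/r]_0^a,\ [L-ar]_0^b\big)&\text{on }H,\\ \big([(L-b)/r]_0^a,\ [L]_0^b\big)&\text{off }H.\end{cases}$$

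Then $r\phi+\psi=L_+$ almost everywhere. Define $g_0=0$ where $L\le0$, and elsewhere as follows.

- On $H$, put $g_0=p^*/r$ if $L\le ar$, and $g_0=q^*$ otherwise.
- Off $H$, put $g_0=q^*$ if $L\le b$, and $g_0=p^*/r$ otherwise.

In every case, substitution gives $G(g_0)=-\phi p^*-\psi q^*$. Apply (8) to $g_0\mathbf 1\{1/j\le r\le j\}$ and let $j\to\infty$. This yields

$$P^*\phi+au+Q^*\psi+bv\le\lambda_1+\lambda_2-\gamma. \tag{9}$$

On each of $H$ and $H^c$, the functions $\phi$ and $\psi$ are monotone in $r$. Their superlevel sets therefore belong to $\mathcal S$. Integrating the hypothesis over levels gives $P\phi\le P^*\phi+au$ and $Q\psi\le Q^*\psi+bv$. However,

$$P\phi+Q\psi=Q(r\phi+\psi)\ge QL=\lambda_1+\lambda_2,$$

which contradicts (9). □

*Proof of Theorem 3.1.* The class $\mathcal S$ has VC dimension $O(d)$. By the VC inequality (Devroye & Lugosi, 2001), with probability at least $1-\zeta$ we have $|\hat P(S)-P^\dagger(S)|\le\tau_p$ and $|\hat Q(S)-Q^\dagger(S)|\le\tau_q$ for all $S\in\mathcal S$.

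On this event, the true pair satisfies (5). Moreover, any pair satisfying (5) has

$$(1-\varepsilon_p)P(S)\le(1-\varepsilon_p)P^*(S)+\varepsilon_p+2\tau_p,$$

and similarly for $Q$. Lemma A.1 proves (i).

For (ii), use (2) to make the data distribution equal to that of a contaminated model pair with parameter $\theta$. Coverage at that pair gives the claim. □

### A.2. Proof of Theorem 3.2

Suppose that $\ell$ witnesses separability. For $j>0$, put

$$p_j=p^*\min(1,e^{j\ell}),\qquad q_j=q^*\min(1,e^{-j\ell}).$$

Their ratio is $r^*e^{j\ell}$. Since $p_j\le p^*$ and $\int p_j\ge1-u$, the normalization of $p_j$ is within distance $u$ of $P^*$. The same argument applies to $q_j$ with $v$. Hence $\theta^*+j\vartheta\in\mathcal A(u,v)$ for all $j>0$.

Conversely, suppose that $\theta_j\in\mathcal A(u+1/j,v+1/j)$ and $\|\theta_j\|\to\infty$, with witnessing pairs $(P_j,Q_j)$. Write their log ratios as $N_j\ell_j$, where the coefficient vector of $\ell_j$, including the intercept, has norm one. Then $N_j\to\infty$, and along a subsequence $\ell_j\to\ell$ pointwise.

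For $y>0$, we have $P_j(\ell_j<-y)\le e^{-N_jy}$, so

$$P^*(\ell_j<-y)\le u+1/j+e^{-N_jy}.$$

Fatou's lemma, followed by $y\downarrow0$, gives $P^*(\ell<0)\le u$. Symmetrically, $Q^*(\ell>0)\le v$. If the slope of $\ell$ vanished, then $\ell=\pm1$, which contradicts $u,v<1$. Thus $(u,v)$ is separable.

Finally, suppose that hyperplanes have probability zero. A witness $\ell$ gives the test $\mathbf 1\{\ell>0\}$, so $T(u)\le v$. If instead $T(u)\le v<1$, then $u>0$. Take $\vartheta=\theta^*$, or any nonzero vector if $\theta^*=0$, and choose $\vartheta_0$ with $P^*(\ell<0)=u$. The Neyman–Pearson lemma gives $Q^*(\ell>0)=T(u)\le v$. □

### A.3. Proof of Proposition 3.3

Use the four points $\pm B$ and $\pm(B+1)$. For $j=0,1$, put

$$Q^\dagger(B+j)=\tfrac\varepsilon4e^{-\theta_1j},\qquad P^\dagger(-B-j)=\tfrac\varepsilon4e^{-\theta_2j}.$$

Split the remaining mass of $Q^\dagger$ equally between the negative points, and that of $P^\dagger$ equally between the positive points. Define

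$$Q_1=Q^\dagger,\quad dP_1\propto e^{\theta_1x}dQ^\dagger,\qquad P_2=P^\dagger,\quad dQ_2\propto e^{-\theta_2x}dP^\dagger.$$

As $B\to\infty$, $P_1$ gives mass tending to $1/2$ to each positive point, and $Q_2$ does so to each negative point. For large $B$, we therefore have $P^\dagger\ge(1-\varepsilon)P_1$ and $Q^\dagger\ge(1-\varepsilon)Q_2$. Both model pairs can thus produce $(P^\dagger,Q^\dagger)$.

For any model pair that charges both positive points,

$$e^\theta=\frac{P(B+1)\,Q(B)}{P(B)\,Q(B+1)}.$$

Choose $B$ so that $P_1(B)=P_1(B+1)\ge1/3$. If $\mathrm{TV}(P,P_1)\le2\varepsilon$ and $\mathrm{TV}(Q,Q_1)$ is sufficiently small, this identity gives $|\theta-\theta_1|\le K\varepsilon$. Theorem 3.1 gives the diameter bound. The second pair is symmetric. □

## B. Proofs for Tournament DRE

### B.1. Proof of Theorem 3.4(i)

The following lemma is a standard offset symmetrization bound (compare Liang et al., 2015). Its suprema are over Borel families with finite-dimensional parameters and are universally measurable.

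**Lemma B.1.** *Consider the functions $g(x)=F(x,\theta_0+\theta^Th(x))$, where $|F|\le1$. Suppose that, for each $x$, the preimage of every interval under $F(x,\cdot)$ is a union of at most $K$ intervals. For $n$ i.i.d. draws from $P$ and $0<\lambda\le1$, with probability at least $1-\zeta$, all these functions satisfy*

$$(\hat P-P)g\le\lambda Pg^2+K\frac{d\log(en)+\log(1/\zeta)}{\lambda n}.$$

*Proof.* Round $g$ toward zero to a multiple $\bar g$ of $1/n$. On $2n$ points, the values of $\bar g$ are determined by the position of $(\theta_0,\theta)$ in an arrangement of $O(n^2)$ hyperplanes. The number of value patterns is thus at most $\Pi$, where $\log\Pi\le Kd\log(en)$.

For $\mu>0$, introduce an independent sample $X_i'$ and independent random signs $\sigma_i$. Jensen's inequality and symmetrization give

$$\begin{aligned}&\mathbb E\exp\sup_g n\{\mu(\hat P-P)\bar g-\mu^2(\hat P+P)\bar g^2\}\\&\quad\le\mathbb E\exp\sup_g\sum_i\big\{\mu\sigma_i(\bar g(X_i)-\bar g(X_i'))-\mu^2(\bar g(X_i)^2+\bar g(X_i')^2)\big\}\le\Pi.\end{aligned}$$

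The last step sums over patterns and uses $\cosh(y-y')\le e^{y^2+y'^2}$. With $L=\log(2\Pi/\zeta)$, Markov's inequality gives

$$(\hat P-P)\bar g\le\mu(\hat P+P)\bar g^2+L/(\mu n)$$

for all $g$, with probability at least $1-\zeta/2$.

The same bound for $\bar g^2$, with $\mu=1/3$, gives $\hat P\bar g^2\le2P\bar g^2+5L/n$. Substitute this into the bound for $\bar g$ with $\mu=\lambda/3$. Rounding adds at most $2/n$. □

Fix a density ratio function $r'$, and form $t,a,b,s,\phi,\psi$ from $(r^*,r')$. All integrands below are zero where $r'=r^*$. Put

$$\gamma=\frac{|r^*-s|}{a+bs},\qquad G=Q^*\gamma.$$

Since $s$ lies between $r^*$ and $r'$, we have $P^*\phi-Q^*\psi=-G$. Definition (7) can be rewritten as

$$D(r')=Q^*\frac{|r'-r^*|}{a+br'}=Q^*\frac{tM}{a+br'}. \tag{10}$$

The endpoints of the interval defining $s$ ensure that

$$|r^*-s|\ge\tfrac t3\max(r^*,s). \tag{11}$$

*Mean.* We claim that $G\ge D(r')/6$.

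If $r^*=m$, then either $s\ge a/b$ or $s=M(1-t/2)\ge M/2$. Both cases give $s/(a+bs)\ge M/\{2(a+bM)\}$.

If $r^*=M$, then either $s\le a/b$ or $s=m(1+t/2)\le3m/2$. Both cases give $a+bs\le2(a+bm)$.

Together with (11), these bounds give $\gamma\ge tM/\{6(a+br')\}$, which proves the claim.

*Contamination and variance.* We have $|\phi|\le1/a\le1/(\varepsilon_p+\kappa_p)$ and $|\psi|\le1/b\le1/(\varepsilon_q+\kappa_q)$. Hence

$$|(P^\dagger-P^*)\phi|\le2,\qquad|(Q^\dagger-Q^*)\psi|\le2.$$

Since $\kappa_p/a\le t$ and $\kappa_q/b\le t$, (11) also gives

$$\kappa_p\phi^2r^*\le t|\phi|r^*\le3\gamma,\qquad \kappa_q\psi^2\le t|\phi|s\le3\gamma.$$

Consequently, both $\kappa_pP^\dagger\phi^2$ and $\kappa_qQ^\dagger\psi^2$ are at most $3G+1$.

*Uniform bound.* The functions $\kappa_p\phi$ and $-\kappa_q\psi$ are bounded by one in absolute value. They are fixed semialgebraic functions of $(r^*,r',\varepsilon_p,\varepsilon_q,\kappa_p,\kappa_q)$. The fibers of a semialgebraic set have a uniformly bounded number of connected components, so Lemma B.1 applies with an absolute constant.

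Take $\lambda=1/12$ and divide by $\kappa_p$ and $\kappa_q$, respectively. With probability at least $1-\zeta$, both $(\hat P-P^\dagger)\phi$ and $-(\hat Q-Q^\dagger)\psi$ are at most $G/4+K$, simultaneously for all $r'$. Therefore,

$$U(r^*,r')\le-G/2+K\le-D(r')/12+K\qquad\text{for all }r'.$$

The statistic $U$ is antisymmetric, so

$$D(\hat r)/12-K\le U(\hat r,r^*)\le\sup_{r'}U(r^*,r')+1\le K+1.$$

This proves (i). □

### B.2. Proof of Theorem 3.4(ii)

Write $r=r_{\theta,C}$ and $D_0=D_0(r)$. Form $t,a,b$ from $(r^*,r)$, using $\kappa_p=1/n_p$ and $\kappa_q=1/n_q$. Split $\{r\ne r^*\}$ into $E=\{a\ge br\}$ and $E'=\{a<br\}$.

Let $p=rq^*$ on $E$ and $p=p^*$ elsewhere. Let $q=p^*/r$ on $E'$ and $q=q^*$ elsewhere. Then $p=rq$, and (10) gives

$$\int_E\frac{|p-p^*|}{a}+\int_{E'}\frac{|q-q^*|}{b}\le2D_0. \tag{12}$$

Let $\tilde p=p$ on $E\cap\{\varepsilon_p<1/(n_pt)\}$, and $\tilde p=p^*$ elsewhere. On this set $a\le2/(n_pt)$, and on the rest of $E$ we have $a\le2\varepsilon_p$. Also $(\sqrt p-\sqrt{p^*})^2\le t|p-p^*|$ on $E$. Writing $\mathrm H$ for the $L^2$ distance between square roots, we obtain from (12)

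$$\mathrm H(\tilde p,p^*)^2\le4D_0/n_p,\qquad\|p-\tilde p\|_1\le4\varepsilon_pD_0.$$

In particular, both functions are integrable and $\int\tilde p\ge1/2$. Their normalizations $\tilde P$ and $P$ satisfy

$$\mathrm H(\tilde P,P^*)^2\le16D_0/n_p,\qquad\mathrm{TV}(\tilde P,P)\le8\varepsilon_pD_0\le\eta_p.$$

By (2), some contamination of $P$ equals $(1-\varepsilon_p)\tilde P+\varepsilon_p\delta_p$. Contaminate $P^*$ with the same $\delta_p$. By joint convexity, the squared distance $\mathrm H^2$ between the two contaminated distributions is at most $16D_0/n_p$.

Repeat the argument for $q$. The normalized pair $(P,Q)$ has parameter $\theta$. Since $\mathrm H^2$ is subadditive over products, the two joint data distributions satisfy $\mathrm{TV}\le\mathrm H\le\sqrt{32D_0}\le1/2$. □

### B.3. Proof of Corollary 3.5

We use two standard facts about a log-concave distribution $\pi$.

First, every polynomial $g$ of degree at most $k$ satisfies $\pi\{|g|\ge c_k(\pi g^2)^{1/2}\}\ge1/2$ (Carbery & Wright, 2001).

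Second, centered affine functions have exponential tails on the scale of their standard deviation $\sigma$ (Borell, 1974). In particular, $\pi g^4\le K_0^2\sigma^4$ for a fixed absolute $K_0\ge1$, and

$$\pi e^{2|g|}\le2,\qquad\pi(g^2e^{2|g|})\le K\sigma^2\qquad\text{if }\sigma\le c. \tag{13}$$

The density $\nu$ is log-concave, since it is a minimum of log-concave functions.

*(i)* Put $g=\log(\hat r/r^*)$, so that $t=1-e^{-|g|}$. We have

$$a+b\hat r\le(1+\lambda/t)(\alpha+\beta\hat r),\qquad\frac{\max(p^*,\hat rq^*)}{\alpha+\beta\hat r}\ge\frac{\omega\nu}{2}.$$

Let $\sigma=\|\hat\theta-\theta^*\|_\Sigma\le(\nu g^2)^{1/2}$ and $t_0=1-e^{-c_k\sigma}$. By (10) and Theorem 3.4,

$$K\ge\frac\omega2\int\frac{t^2}{t+\lambda}\,d\nu\ge\frac\omega4\cdot\frac{t_0^2}{t_0+\lambda}.$$

Hence $t_0\le K(1/\omega+\sqrt{\lambda/\omega})\le1/2$, and so $c_k\sigma\le2t_0$.

*(ii)* Let $\sigma=\|\theta-\theta^*\|_\Sigma\le c$, and let $g$ be $(\theta-\theta^*)^Tx$ centered under $\nu$. With $E=\{p^*/\alpha\le q^*/\beta\}$, define

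$$p_\theta\propto p^*e^{g\mathbf 1_E},\qquad q_\theta\propto q^*e^{-g\mathbf 1_{E^c}}.$$

This is a model pair with parameter $\theta$. On $E$ we have $p^*=\alpha\omega\nu$, and $\alpha\omega\le1$. The normalizing constant of $p_\theta$ is therefore at least $1-\sigma\ge1/2$. By (13),

$$\mathrm{TV}(P_\theta,P^*)\le K\alpha\omega\sigma,\qquad\chi^2(P_\theta\,\|\,P^*)\le K\alpha\omega\sigma^2.$$

The same bounds hold for $Q_\theta$ with $\beta$. The total variation bounds prove the first claim.

For the second claim, put $\sigma_0=c\min(1,\sqrt{\lambda/\omega})$. The $\Sigma$-ball of radius $\sigma_0$ about $\theta^*$ contains $4^d$ points separated by $\sigma_0/4$. At each of them, the Kullback–Leibler divergence of the clean data distribution from that at $(P^*,Q^*)$ is at most

$$K(n_p\alpha+n_q\beta)\omega\sigma_0^2\le Kc^2d.$$

For small $c$, Fano's inequality gives error at least $\sigma_0/8$, with probability at least $1/4$, at one of these points. □

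## C. Proof for Localized DRE

**Lemma C.1.** *Let $\nu_+,\nu_-$ be log-concave densities with means $m_\pm$ and covariances $S_\pm$, such that $\nu_-/\nu_+\propto e^{\Delta^Tx}$. Put $\sigma=\max(\|\Delta\|_{S_+},\|\Delta\|_{S_-})$. Then*

$$\Delta^T(m_--m_+)\ge\frac{\sigma^2}{1+K_0\sigma}.$$

*If $K_0\sigma\le1/2$, then also $S_-\preceq3S_+$ and $\|m_--m_+\|_{S_+^{-1}}\le4\sigma$.*

*Proof.* Assume $\Delta\ne0$. For $y\in[0,1]$, the density proportional to $e^{y\Delta^Tx}\nu_+$ is log-concave. Let $m_y,S_y$ be its mean and covariance, and put $\sigma_y=\|\Delta\|_{S_y}$. Differentiation, the Cauchy–Schwarz inequality, and the fourth-moment bound give

$$m_y'=S_y\Delta,\qquad|u^TS_y'u|\le K_0\sigma_y\,u^TS_yu\quad(u\in\mathbb R^d).$$

Taking $u=\Delta$ shows that $1/\sigma_y$ is $K_0$-Lipschitz. It equals $1/\sigma$ at one endpoint, so

$$\Delta^T(m_--m_+)=\int_0^1\sigma_y^2\,dy\ge\int_0^1\frac{\sigma^2\,dy}{(1+K_0\sigma y)^2}=\frac{\sigma^2}{1+K_0\sigma}.$$

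If $K_0\sigma\le1/2$, the Lipschitz bound gives $\sigma_y\le2\sigma$. Hence $S_y\preceq3S_+$ for all $y$, and

$$|u^T(m_--m_+)|\le\int_0^1\|u\|_{S_y}\sigma_y\,dy\le4\sigma\|u\|_{S_+}.\qquad\square$$

*Proof of Theorem 3.8.* Take $K_k$ large enough that $\omega_0\ge80$, $\xi\le1/\Gamma$, and $\Gamma\rho$ is below a sufficiently small absolute constant. Note that $\alpha,\beta\le1/\omega$. Limit the algorithm to

$$J=\lceil Kd^2\log(R/(\rho\alpha\beta))\rceil$$

rounds. Conditionally on the past, we allow each of the finitely many events in a round to fail with probability $c/J$. A union bound then gives total failure probability at most $0.01$.

*Step 1: both weighted datasets have few outliers.* The equation for $\theta_0$ has a solution by continuity and monotonicity. After sorting the projected data, it is piecewise quadratic in $e^{\theta_0}$ and can be solved efficiently. Let $\hat M$ be the common value of its two sides, and put

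$$M_+=P^*w_+/\alpha,\qquad M_-=Q^*w_-/\beta.$$

Since $\max(w_+,w_-)=1$, we have $M_++M_-\ge\omega$.

Apply Lemma B.1 to $\pm w_+$ with $\lambda=1/2$. A batch of size $\mathrm{poly}(d,\log(J/\alpha))/\alpha$ ensures that

$$|\hat Pw_+-P^\dagger w_+|\le P^\dagger w_+/2+\alpha/2$$

for all $(\theta,\theta_0)$. Also $|P^\dagger w_+-P^*w_+|\le\alpha$. The target dataset is handled in the same way. Thus $\hat M\le2M_\pm+3$ and $M_\pm\le2\hat M+2$, so $M_\mp\le4M_\pm+8$. Consequently,

$$M_\pm\ge\omega/10,\qquad1/5\le M_-/M_+\le5. \tag{14}$$

A fresh reference point is retained with probability at least $(1-\varepsilon_p)\alpha M_+\ge\alpha\omega/20$. The retained points are therefore i.i.d. from a $\xi$-contamination of $\nu_+\propto w_+p^*$. Similarly, the retained target points come from a $\xi$-contamination of $\nu_-\propto w_-q^*$.

Both densities are log-concave, so Fact 3.6 applies. The retention probabilities exceed $\alpha$ and $\beta$, respectively. A binomial tail bound now gives the stated sample sizes and running time.

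*Step 2: each round stops correctly or gives a valid cut.* Let $f^*=\log(\beta r^*/\alpha)$, $g=f-f^*$, and $\Delta=\theta-\theta^*$. Since $w_-/w_+=e^f$,

$$\frac{\nu_-}{\nu_+}=\frac{M_+}{M_-}e^g\propto e^{\Delta^Tx}. \tag{15}$$

Define $\sigma$ as in Lemma C.1. That lemma and Fact 3.6 give

$$z^T\Delta\ge\sigma\Big(\frac{\sigma}{1+K_0\sigma}-2\rho\Big). \tag{16}$$

If $\sigma<4\rho$, the second part of the lemma gives $\|z\|_{S_+^{-1}}\le4\sigma+\rho+2\rho\le19\rho$, and the algorithm stops. A round that does not stop therefore has $\sigma\ge4\rho$, and (16) gives

$$z^T(\theta-\theta^*)\ge4\rho^2. \tag{17}$$

If the round stops, then $z^T\Delta\le\|z\|_{S_+^{-1}}\sigma\le19\Gamma\rho\sigma$. Combining this with (16) gives

$$\sigma\le42\Gamma\rho. \tag{18}$$

*Step 3: termination.* By (14), $\nu_+\|x\|^2\le R^2/\alpha$ and $\nu_-\|x\|^2\le R^2/\beta$. Hence $\|z\|\le4R/\sqrt{\alpha\beta}$.

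By (17), every cut retains the Euclidean ball of radius $\rho^2\sqrt{\alpha\beta}/R$ about $\theta^*$. This ball lies in the initial ellipsoid. Each cut multiplies the ellipsoid's volume by at most $e^{-1/(2(d+1))}$, so the algorithm stops within $J$ rounds.

*Step 4: conversion to the norm $\|\cdot\|_\Sigma$.* At the final round, write $g=\bar g+g_0$, where $\bar g=\nu_+g$. By (18), the bounds (13) apply to $g_0$ under $\nu_+$. Equations (14) and (15) give $\nu_+e^g\in[1/5,5]$. Therefore $|\bar g|\le\log10$ and $\nu_+e^{|g|}\le20$.

The identities

$$\omega\nu=\min(1,e^{-f^*})\,p^*/\alpha,\qquad M_+\nu_+=\min(1,e^{-f})\,p^*/\alpha$$

imply

$$e^{-|g|}M_+\nu_+\le\omega\nu\le e^{|g|}M_+\nu_+.$$

Integrating the left inequality and using Jensen's inequality gives $M_+/\omega\le20$. The right inequality and (13) then give

$$\|\Delta\|_\Sigma^2\le\nu g_0^2\le200\,\nu_+(g_0^2e^{|g_0|})\le K\sigma^2.$$

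Finally, (18) and $\rho=\Gamma(20/\omega_0)^{1-1/k}$ give the claimed bound. □
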